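# Limits of Loss Reweighting against Representation Harms in Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning (CL) can merge an underrepresented group with other groups. Maity et al. (2023) call this representation harm. They suggest loss reweighting as part of a remedy, and they ask whether fairness methods that need no group annotations transfer from supervised learning. We prove lower bounds on the harm that remains when the per-sample losses are reweighted, for global minimizers of their layer-peeled loss.

On an open set of dense stochastic block models, one collapsed representation is optimal for all groups at once. Every group weighting returns it, and every data-dependent weighting with diverging effective sample size converges to it. In their three-block model we find the sharp threshold for this.

When groups are disconnected and the dimension is large enough, distributionally robust training can itself create the collapse. With equally large, well-connected majority classes and an uncertainty set containing their distribution, it maps all minorities to one point once their total size is below an explicit fraction of one class. The fraction tends to one at low temperature, which is optimal. Finally, for very rare disconnected minorities we compute the harm as a function of their common weight. Weights above one never reduce it.

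## 1 Introduction

In supervised learning, the usual response to underrepresentation is to change the weights of the samples in the loss. With group annotations, one can use inverse frequencies or minimize the worst group loss (Sagawa et al., 2020). Without them, one can emphasize samples of high loss, through distributionally robust optimization (DRO; Hashimoto et al., 2018) or a second round of training (Liu et al., 2021).

Much less is known about these remedies in CL. Maity et al. (2023) showed that CL draws underrepresented groups toward similar groups, and they explained this with a stochastic block model (SBM). They propose combining loss reweighting with changes to the similarity graph. They close by asking whether the annotation-free methods above transfer to self-supervised learning. We study how far reweighting alone can go in their model.

Two examples illustrate our findings.

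- In a three-block SBM, we undersample one block to 1%, and it merges exactly with a neighboring block. No choice of group weights undoes this, because the minority's own loss is smallest when it is merged.
- Among ten disconnected classes at temperature 0.1, we undersample two to 49%. Plain CL keeps them apart, but DRO gives them identical representations.

The reason is that a sample enters the CL loss as an anchor, a positive and a negative, and its weight affects only the first role. After fixing notation in Section 2, we proceed as follows.

1. In Section 3 we construct dense SBMs whose harm survives every weighting of diverging effective sample size. For three blocks we locate the boundary of this regime.
2. In Section 4 we show that DRO merges disconnected minorities when the dimension is large enough. For DRO over per-sample losses, this answers the closing question of Maity et al. negatively within their model.
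3. In Section 5 we determine when group weights can remove the harm among disconnected, well-connected groups. We also compute the harm left on very rare groups that share a weight.

### 1.1 Related works

**Minority collapse** was identified by Fang et al. (2021). For imbalanced CL with disjoint classes, Behnia and Thrampoulidis (2024), Vock et al. (2026) and Nguyen et al. (2026) prove within-class collapse and reduce the problem to the class means. Nguyen et al. also give a sufficient imbalance for minorities to merge when one class dominates. These works weight all anchors equally.

The closest work on **anchor weights** is Jeong et al. (2026). They give a necessary condition for the regular simplex to be optimal, and they recover the simplex by using labels to balance both anchors and negatives. Proposition 5.1 starts from their condition. To our knowledge, lower bounds over all anchor weightings and the collapse caused by DRO are new.

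It is known that **DRO** can concentrate on groups with high irreducible loss, which motivates minimizing regret instead (Oren et al., 2019; Agarwal and Zhang, 2022). Section 4 finds the geometric consequence of this for CL, and Theorem 3.1 covers the regret-based correction too. Wu et al. (2023) study DRO over negatives, which is a different problem. Byrd and Lipton (2019) observed that weights can lose their effect in supervised training on separable data. Our obstruction lies in the objective itself.

Two **proof techniques** are borrowed. Reducing to class means by Jensen's inequality follows Graf et al. (2021) and Awasthi et al. (2022). Certifying a rank-one optimum by a Laplacian is standard in semidefinite community detection (Abbe et al., 2016).

## 2 Reweighted CL on a similarity graph

**Loss:** Let $e(i,j)$ be the adjacency matrix of a graph on $n$ samples, with all degrees positive. Put $P_{ij}=e(i,j)/\deg(i)$ and $\beta=1/\tau$, where $\tau$ is the temperature. The representations $v_i\in\mathbb S^{d-1}$ are free variables, and sample $i$ has loss
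$$\ell_i(V)=-\beta\sum_jP_{ij}\,v_i^\top v_j+\log\Big\{\frac1n\sum_je^{\beta v_i^\top v_j}\Big\}.$$
For a probability vector $q$ and a compact set $\mathcal Q$ of probability vectors, define
$$L_q(V)=\sum_iq_i\ell_i(V),\qquad R_{\mathcal Q}(V)=\max_{q\in\mathcal Q}L_q(V).$$
Uniform $q$ gives *plain CL*, the objective of Maity et al. All minimizers below are global.

The samples form $K\ge2$ groups with labels $Y_i$ and sizes $n_k=\pi_kn$. We call $\pi_k$ the mass of group $k$ and write $\bar\ell_k$ for its average loss. *Group weights* $\theta$, a probability vector on $[K]$, give the objective $L_\theta=\sum_k\theta_k\bar\ell_k$.

Let $u_B$ be the uniform distribution on a set $B$ of mass $\pi_B$. Worst-group training takes $\mathcal Q$ to be the convex hull of the group distributions. Two standard choices need no annotations:

- the CVaR set $\{q:q_i\le1/(an)\}$, which contains $u_B$ when $\pi_B\ge a$;
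- the $\chi^2$ ball $\{q:n\|q\|_2^2-1\le\rho\}$, which contains $u_B$ when $1/\pi_B-1\le\rho$.

**Metric:** For $k\ne l$, let $D(k,l)$ be the average of $1-v_i^\top v_j$ over $i$ in group $k$ and $j$ in group $l$. Following Maity et al., $\mathrm{RH}(k,l)$ is $D(k,l)$ divided by its value under plain CL on balanced data. Smaller values mean more harm, and zero means that both groups occupy one point.

**Stochastic block model:** Edges are independent with fixed probabilities $\alpha_{Y_iY_j}$, and $\lambda_k=\sum_l\pi_l\alpha_{kl}>0$. We put $\bar P_{kl}=\pi_l\alpha_{kl}/\lambda_k$. "With high probability" (w.h.p.) refers to $n\to\infty$ with $\pi,\alpha,\tau$ fixed.

**Definition 2.1.** A set $B$ of mass $\pi_B<1$ is *isolated* if no edge leaves it. It is *cohesive* if it is isolated and there is
$$\gamma>\frac{\pi_B}{\pi_B+(1-\pi_B)e^{-2\beta}}\quad\text{such that}\quad \frac12\sum_{i,j\in B}P_{ij}\|v_i-v_j\|^2\ge\gamma\sum_{i\in B}\|v_i-h\|^2$$
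for all vectors $(v_i)_{i\in B}$, where $h$ is their mean.

Isolated cliques are cohesive, with $\gamma=1$. The blocks of an SBM with diagonal $\alpha$ are cohesive w.h.p. (Lemma E.1). If all groups are cohesive and $d\ge K$, balanced plain CL yields the regular simplex, so $\mathrm{RH}=\frac{K-1}{K}D$ (Appendix B.2).

## 3 Some representation harms survive reweighting

### 3.1 A collapse that every group prefers

Fix signs $x\in\{\pm1\}^K$ and a unit vector $\xi$. Let $V^\circ$ be the representation $v_i=x_{Y_i}\xi$, which merges all groups of equal sign. Let $\delta(V)$ be the mean squared distance of the vectors $x_{Y_i}v_i$ from their average. It vanishes exactly when $V=V^\circ$ for some $\xi$, and $D(k,l)\le\delta(V)/\pi_{\min}$ whenever $x_k=x_l$. Define
$$Q^\circ_{kl}=\frac{\pi_le^{\beta x_kx_l}}{\sum_{l'}\pi_{l'}e^{\beta x_kx_{l'}}},\qquad c_{kl}=x_kx_l(\bar P_{kl}-Q^\circ_{kl}).$$

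**Theorem 3.1.** *Consider an SBM with $c_{kl}>0$ for all $k,l$. There is a constant $C$ such that w.h.p. the following hold simultaneously in all dimensions $d$.*

*(a) Up to the choice of $\xi$, $V^\circ$ is the unique minimizer of each of $\bar\ell_1,\dots,\bar\ell_K$.*

*(b) For all $V$ and all probability vectors $q$,*
$$L_q(V)\le L_q(V^\circ)\quad\Longrightarrow\quad\delta(V)\le C\|q\|_2^2.$$
*Consequently, for every $\mathcal Q$, each minimizer of $R_{\mathcal Q}$ has $\delta(V)\le C\max_{q\in\mathcal Q}\|q\|_2^2$.*

By (a), exact collapse is the outcome of any objective that increases whenever all group losses increase. This includes all group weights, the worst group loss and the worst group regret.

In (b) the weights may depend on the graph, the true labels and earlier rounds of training. Collapse follows once the effective sample size $1/\|q\|_2^2$ diverges. Now take $q$ uniform on $\{i:\ell_i(V)\le\ell_i(V^\circ)\}$. This set then has at most $C/\delta(V)$ elements. So any representation at a fixed distance from the collapsed one is strictly worse for **all but a bounded number of the $n$ samples**.

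The hypothesis is an open condition on $(\pi,\alpha,\tau)$. The proof uses only $n_k/n\to\pi_k$, so it also applies to i.i.d. labels.

### 3.2 The sharp threshold for three blocks

We now take the connectivity pattern simulated by Maity et al., in which only the first two blocks are linked:
$$\alpha_{11},\alpha_{22}\ge\alpha_{12}>0,\qquad\alpha_{13}=\alpha_{23}=0,\qquad\alpha_{33}>0.$$
Let $x=(1,1,-1)$. For group weights $\theta$, put
$$\omega_{kl}=\theta_kc_{kl}+\theta_lc_{lk},\qquad\Gamma(\theta)=\omega_{12}\omega_{13}+\omega_{12}\omega_{23}+\omega_{13}\omega_{23}.$$

**Theorem 3.2.** *Let $d\ge2$ and fix $\theta$. If $\Gamma(\theta)>0$, then w.h.p. $V^\circ$ is the unique minimizer of $L_\theta$, up to $\xi$. If $\Gamma(\theta)<0$, then w.h.p. every minimizer has $D(1,2)$ above a positive constant. Moreover, Theorem 3.1 applies when*
$$\max_{k=1,2}\,(\alpha_{kk}-\alpha_{12})\pi_k<\alpha_{12}\,\pi_3\,e^{-2/\tau},\tag{1}$$
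*and if this inequality is strictly reversed, then $\Gamma(\theta)<0$ for some $\theta$.*

**Representation harm:** Take $\tau=1$, $\alpha_{11}=0.9$, $\alpha_{22}=0.11$ and $\alpha_{12}=0.1$. On balanced data, plain CL has $3\omega_{12}\approx-0.360$ and $3\omega_{13}=3\omega_{23}\approx0.170$. Hence $\Gamma<0$ and the blocks do not collapse. After block 1 is undersampled to 1%, condition (1) reads $0.01<0.1e^{-2}$, which holds. So $\mathrm{RH}(1,2)=0$ under all group weights. For an arbitrarily weak link, (1) holds once both linked blocks are rare enough.

**Practical implications:** Outside regime (1), upweighting the minority can itself cause the collapse. Let $\alpha_{11}=\alpha_{22}$ and $\pi_2=\pi_3$, and multiply the weights in block 1 by a fixed $w>0$. For sufficiently small $\pi_1$, blocks 1 and 2 merge if
$$\frac{\alpha_{12}}{\alpha_{11}}>1-\frac{2(w+1)}{1+e^{2/\tau}},\tag{2}$$
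and they do not merge if the inequality is strictly reversed (Appendix A.3). A larger weight thus lets a weaker similarity absorb the minority.

## 4 Distributionally robust CL merges minorities

DRO protects minorities when they have high loss. In CL, a collapsed group far from all others has loss close to $\log\pi_k$, so rare groups have *low* loss. If DRO gives them no weight, they act only as negatives, and the best position for a negative turns out to be unique. This holds for arbitrary graphs within the groups.

**Theorem 4.1.** *Suppose all groups are isolated and $d\ge n$. Let $V$ minimize $\max_k\bar\ell_k$.*

*(a) All samples of all groups whose loss is below the maximum have the same representation.*

*(b) Suppose all degrees in some group are at least $pn$. Then there is a point $t$ with the following property. Each cohesive group of mass at most $p/2$ is mapped either to $t$, or to a point within cosine distance $\tau\log(4/p)$ of at least $pn/4$ samples from other groups.*

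So at most one rare cohesive group stays farther than $\tau\log(4/p)$ from all other groups. When the majority is symmetric, we obtain exact collapse, also for annotation-free DRO.

**Theorem 4.2.** *Split the samples into an isolated head $H$ and a tail $T$ of mass $m>0$. The graph on $T$ is arbitrary. Assume one of the following:*

*(i) $H$ consists of $r$ cohesive groups, each of mass $p$, and $d\ge r+1$;*

*(ii) $H$ is a vertex-transitive graph of degree $pn$, and $d\ge n$.*

*If $u_H\in\mathcal Q$ and*
$$\frac mp\le1-\frac{\beta}{e^\beta-1},\tag{3}$$
*then every minimizer of $R_{\mathcal Q}$ maps all of $T$ to one point.*

*Conversely, suppose all $K$ groups are isolated with mass at most $p$, that $d\ge K$, and that $u_T\in\mathcal Q$. If $m>p+e^{-\beta}$, then no minimizer maps $T$ to one point.*

The right side of (3) is about $0.687$ at $\tau=0.5$ and $0.9995$ at $\tau=0.1$. By the converse, its limit at low temperature cannot be improved. The condition $u_H\in\mathcal Q$ is mild: a $\chi^2$ ball of radius $m/(1-m)$ satisfies it.

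At low temperature, an arbitrarily slight imbalance already causes nearly total harm.

**Theorem 4.3.** *Suppose all groups are cohesive and $d\ge K$. Let $r<K$ groups have the largest mass $p$, and let $p'<p$ be the next largest mass. Suppose $\mathcal Q$ contains the distribution of each largest group. Then, at every minimizer of $R_{\mathcal Q}$, any two of the other groups satisfy*
$$\mathrm{RH}(l,l')\le2(r+1)\,\tau\Big\{\log\frac1{p-p'}+r\log\frac1{\pi_{\min}}\Big\}.$$
*Under plain CL, every pair satisfies $\mathrm{RH}\ge1-\tau\log(K/\pi_{\min})$.*

For fixed proportions, the first bound tends to $0$ as $\tau\to0$, and the second tends to $1$.

**Allocation harm:** If $J$ groups share one representation, their recalls under any downstream classifier sum to at most one. The balanced simplex admits a linear classifier with no errors on the samples. Relative to that baseline, the natural indirect effect of Maity et al. on recall, averaged over the $J$ groups, is at most $-(1-1/J)$. Retraining the classifier on balanced data cannot improve this bound.

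## 5 How much harm can group weights remove?

In this section all groups are cohesive and $d\ge K$. The optimal geometry then depends only on $\pi$, $\theta$ and $\tau$.

**Proposition 5.1.** *Let $K\ge4$. Some group weights achieve $\mathrm{RH}\ge1$ for all pairs if and only if $K-1$ groups have a common size and the remaining group is at most twice that size.*

Weights can therefore repair one undersampled class, but not two. The next result quantifies the failure. Take $r\ge2$ head groups of mass $(1-m)/r$, and $K-r\ge2$ tail groups of masses $m\nu_l$, where $\nu$ is a fixed positive probability vector. Give each tail sample $w$ times the weight of a head sample. Define
$$z=\frac{e^\beta+(r-1)e^{-\beta/(r-1)}}r,\qquad\psi(w)=\frac{r-2}{r-1}-\tau\log\frac{(1+zw)^2}{4zw}.$$

**Theorem 5.2.** *For any two tail groups, as $m\to0$,*
$$\mathrm{RH}(l,l')\longrightarrow\frac{K-1}K\max\{\psi(w),0\}\qquad\text{uniformly in }w>0.$$
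*For each $\varepsilon>0$ and all sufficiently small $m$, the tail is mapped to one point whenever $\psi(w)\le-\varepsilon$.*

**Practical implications:** The function $\psi$ increases up to $w=1/z$ and decreases afterwards. Also $z>1$, by the AM–GM inequality. Thus, in this limit, upweighting the minorities never helps, and no $w$ achieves more than
$$\mathrm{RH}=\frac{(K-1)(r-2)}{K(r-1)}.$$
For $K=10$, $r=8$ and $\tau=0.5$, plain CL gives about $0.748$ and the best weight gives about $0.771$. Weights outside $[0.031,12.8]$ give zero.

The proof also shows that under plain CL the head loss exceeds the tail loss by $\log z+o(1)$. A second training round that multiplies the weight of the high-loss samples by $\Lambda$ therefore corresponds to $w=1/\Lambda$.

## 6 Summary and discussion

We found two obstacles to mitigating representation harm by reweighting per-sample CL losses. When groups are linked, all of them may prefer the collapsed representation, so weights have no trade-off to act on. When groups are disconnected, rare groups tend to have low loss, so DRO can discard and merge them.

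**Scope:** Our results concern global minimizers with free representations and all samples as negatives. They do not describe training dynamics. In particular, Zhou et al. (2022) report that tail samples are learned more slowly, which may make the loss a useful signal of rarity before convergence.

**Routes to mitigation:** The lower bounds do not apply to methods that also alter positives or negatives. With labels, balancing both anchors and negatives restores the simplex for disjoint classes (Jeong et al., 2026). Suitable cross-class similarities do the same (Vock et al., 2026). On the models of Theorem 3.1, a change to the per-sample loss is necessary, unless the weights rest on boundedly many effective samples.

## References

- E. Abbe, A. Bandeira, G. Hall (2016). Exact recovery in the stochastic block model. *IEEE Trans. Inf. Theory*.
- A. Agarwal, T. Zhang (2022). Minimax regret optimization for robust machine learning under distribution shift. *COLT*.
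- P. Awasthi, N. Dikkala, P. Kamath (2022). Do more negative samples necessarily hurt in contrastive learning? arXiv:2205.01789.
- T. Behnia, C. Thrampoulidis (2024). Supervised contrastive representation learning: landscape analysis with unconstrained features. arXiv:2402.18884.
- J. Byrd, Z. Lipton (2019). What is the effect of importance weighting in deep learning? *ICML*.
- C. Fang, H. He, Q. Long, W. Su (2021). Exploring deep neural networks via layer-peeled model: minority collapse in imbalanced training. *PNAS*.
- F. Graf, C. Hofer, M. Niethammer, R. Kwitt (2021). Dissecting supervised contrastive learning. *ICML*.
- T. Hashimoto, M. Srivastava, H. Namkoong, P. Liang (2018). Fairness without demographics in repeated loss minimization. *ICML*.
- J. Jeong, J. Sohn, K. Lee (2026). Rethinking representation geometry in supervised contrastive learning under long-tailed data. arXiv:2610.32039.
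- E. Liu et al. (2021). Just train twice: improving group robustness without training group information. *ICML*.
- S. Maity, M. Agarwal, M. Yurochkin, Y. Sun (2023). An investigation of representation and allocation harms in contrastive learning. arXiv:2310.01583.
- T. Nguyen, S. Aeron, D. R. Brown III, P. Ishwar (2026). Optimal representations for generalized contrastive learning with imbalanced datasets. arXiv:2605.11291.
- Y. Oren, S. Sagawa, T. Hashimoto, P. Liang (2019). Distributionally robust language modeling. *EMNLP*.
- S. Sagawa, P. W. Koh, T. Hashimoto, P. Liang (2020). Distributionally robust neural networks for group shifts. *ICLR*.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- R. Vock, E. Duchesnay, B. Dufumier (2026). A unified geometric framework for weighted contrastive learning. arXiv:2605.13943.
- J. Wu et al. (2023). Understanding contrastive learning via distributionally robust optimization. arXiv:2310.11048.
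- Z. Zhou et al. (2022). Contrastive learning with boosted memorization. arXiv:2205.12693.

## A Proofs of Theorems 3.1 and 3.2

None of our proofs uses the asymptotic collapse theorem of Maity et al. In this appendix we work on the event of Lemma E.1.

### A.1 A lower bound

Write $x_i=x_{Y_i}$, and let $\epsilon_i$ be $x_iv_i$ minus the average of these vectors. Then $\|\epsilon_i\|\le2$ and $\delta=\frac1n\sum_i\|\epsilon_i\|^2$. Also
$$v_i^\top v_j-x_ix_j=-\tfrac12x_ix_j\|\epsilon_i-\epsilon_j\|^2.$$
The loss $\ell_i$ is convex in $(v_i^\top v_j)_j$. Its partial derivatives at $V^\circ$ are $\beta(Q^\circ_{Y_iY_j}/n_{Y_j}-P_{ij})$. With $E_{ij}=x_ix_j(P_{ij}-\bar P_{Y_iY_j}/n_{Y_j})$, convexity gives
$$L_q(V)-L_q(V^\circ)\ge\frac\beta2\sum_{i,j}q_i\Big(\frac{c_{Y_iY_j}}{n_{Y_j}}+E_{ij}\Big)\|\epsilon_i-\epsilon_j\|^2.\tag{4}$$

### A.2 Conclusion of Theorem 3.1

Let $c_0=\min_{k,l}c_{kl}/\pi_l>0$. The $\epsilon_j$ are centered, so the terms of the sum in (4) that involve $c$ total at least $c_0(\sum_iq_i\|\epsilon_i\|^2+\delta)$.

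If $q$ is uniform on one group, Lemma E.1(b) bounds the other terms by $o(1)\delta$. Hence $\bar\ell_k(V)-\bar\ell_k(V^\circ)\ge\frac\beta2(c_0-o(1))\delta$, which proves (a).

For general $q$ and large $n$, Lemma E.1(a) gives
$$L_q(V)-L_q(V^\circ)\ge\tfrac\beta2\big(c_0\delta-C'\|q\|_2\sqrt\delta\big).$$
This proves the implication in (b). If $V$ minimizes $R_{\mathcal Q}$, choose $q\in\mathcal Q$ attaining the maximum at $V^\circ$. Then $L_q(V)\le R_{\mathcal Q}(V)\le R_{\mathcal Q}(V^\circ)=L_q(V^\circ)$, so the implication applies. ∎

### A.3 Conclusion of Theorem 3.2

**Signs.** Put $Z=\pi_1+\pi_2+\pi_3e^{-2\beta}$. For $k,l\in\{1,2\}$ we have $c_{kl}=\pi_l(\alpha_{kl}/\lambda_k-1/Z)$. Since $\lambda_k\le\alpha_{kk}(\pi_1+\pi_2)$, both $c_{11}$ and $c_{22}$ are positive. Every $c_{kl}$ with an index equal to 3 is positive too, because $\bar P_{33}=1$ and the other such entries of $\bar P$ vanish.

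For $\{k,l\}=\{1,2\}$, the sign of $c_{kl}$ is that of
$$\alpha_{12}Z-\lambda_k=\alpha_{12}\pi_3e^{-2\beta}-(\alpha_{kk}-\alpha_{12})\pi_k.$$
So (1) is exactly the hypothesis of Theorem 3.1. If (1) is strictly reversed at index $k$, putting all weight on $k$ gives $\Gamma=c_{kl}c_{k3}<0$.

Let $\Omega(y)=\sum_{k<l}\omega_{kl}\|y_k-y_l\|^2$. For scalar $y$ with $y_1=0$, this is a quadratic form in $(y_2,y_3)$. Its determinant is $\Gamma$, and one diagonal entry is $\omega_{13}+\omega_{23}\ge0$.

**The case $\Gamma>0$.** Here $\Omega$ is positive definite modulo constants. In particular, $\sum_{l\ne k}\omega_{kl}>0$ for each $k$. Let $\mu_k$ and $s_k$ be the mean and variance of $\epsilon_i$ in group $k$. The terms of the sum in (4) that involve $c$ equal
$$\Omega(\mu)+\sum_ks_k\Big(2\theta_kc_{kk}+\sum_{l\ne k}\omega_{kl}\Big).$$
We have $\sum_k\pi_k\mu_k=0$ and $\delta=\sum_k\pi_k(\|\mu_k\|^2+s_k)$. So this expression is at least a positive constant times $\delta$. Lemma E.1(b) completes the case.

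**The case $\Gamma<0$.** Here $\omega_{12}<0$, and $\Omega(y)<0$ for some $y\in\mathbb R^3$. Map group $k$ to $x_k(\cos\eta y_k,\sin\eta y_k)$. As $n\to\infty$, the resulting loss minus $L_\theta(V^\circ)$ converges to $\frac12\beta\eta^2\Omega(y)+O(\eta^4)$. Fixing a small $\eta$, every minimizer satisfies $L_\theta(V)-L_\theta(V^\circ)\le-c$ for a constant $c>0$.

In (4), drop the nonnegative terms involving $c_{kl}$ with $\{k,l\}\neq\{1,2\}$. This gives
$$L_\theta(V)-L_\theta(V^\circ)\ge\beta\omega_{12}D(1,2)-o(1).$$
Hence $D(1,2)$ is bounded away from zero. ∎

**Derivation of (2).** Let $\sigma=1/(1+e^{2\beta})$ and $a=\alpha_{12}/\alpha_{11}$. With $\theta\propto(w\pi_1,\pi_2,\pi_3)$ and $\pi_1\to0$,
$$\omega_{12}/\pi_1\to w\sigma+a-1+\sigma,\qquad\omega_{13}/\pi_1\to(w+1)\sigma,\qquad\omega_{23}\to\sigma.$$
Therefore $\Gamma/\pi_1\to\sigma\{a-1+2(w+1)\sigma\}$, whose sign gives (2).

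## B Structure of weighted minimizers

### B.1 Optimality conditions

Consider $N\ge2$ points with positive masses $\pi_k$ summing to one, a stochastic matrix $P$, and a probability vector $q$. For the Gram matrix $G$ of unit vectors $h_1,\dots,h_N$, put
$$Z_k=\sum_l\pi_le^{\beta(G_{kl}-1)},\qquad Q_{kl}=\frac{\pi_le^{\beta(G_{kl}-1)}}{Z_k},\qquad f_k=\beta\Big(1-\sum_lP_{kl}G_{kl}\Big)+\log Z_k.$$
We study the convex program
$$\min\Big\{\sum_kq_kf_k(G):G\succeq0,\ G_{kk}=1\text{ for all }k\Big\}.\tag{5}$$
With $N=n$ and $\pi_k=1/n$, this is the minimization of $L_q$ in dimension $d\ge n$. With $N=K$, $P=I$ and $q=\theta$, we call it the *reduced program*. Define
$$M_{kl}=q_k(Q_{kl}-P_{kl})+q_l(Q_{lk}-P_{lk})\quad(k\ne l),\qquad M_{kk}=-\sum_{l\ne k}M_{kl}G_{kl}.$$

**Lemma B.1.** *A feasible $G$ solves (5) if and only if $M\succeq0$. In that case $\sum_lM_{kl}h_l=0$ for all $k$. All solutions agree on the rows with $q_k>0$.*

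*Proof.* Off the diagonal, the gradient of the objective is $\frac\beta2M$. By construction $\langle M,G\rangle=0$. If $M\succeq0$, convexity shows that the objective at any feasible $G'$ exceeds that at $G$ by at least $\frac\beta2\langle M,G'\rangle\ge0$.

Conversely, let $G$ be a solution. The identity is strictly feasible, so the KKT conditions give $\widetilde M\succeq0$ with $\widetilde MG=0$ and the same off-diagonal entries as $M$. The diagonal of $\widetilde MG=0$ forces $\widetilde M=M$. Then $\|\sum_lM_{kl}h_l\|^2=(MGM)_{kk}=0$.

Finally, $f_k$ is strictly convex in row $k$ once $G_{kk}$ is fixed. ∎

Call $k$ *ignored* if $q_k=0$ and $P_{lk}=0$ for every $l$ with $q_l>0$.

**Lemma B.2.** *At any solution of (5), all ignored points have the same vector $t$. If such points exist, then $t=-\sum_{l:q_l>0}a_lh_l$ with all $a_l>0$.*

*Proof.* Freeze the solution and define the convex function
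$$\phi(h)=\sum_lq_le^{\beta(h^\top h_l-1)}/Z_l.$$
For ignored $k$ and $l\ne k$, we have $M_{kl}=q_lQ_{lk}$. Row $k$ of the positive semidefinite matrix $M$ is therefore nonzero, so $M_{kk}>0$. The relation $\sum_lM_{kl}h_l=0$ becomes $\nabla\phi(h_k)=-b_kh_k$ with $b_k=\beta M_{kk}/\pi_k>0$. This gives the stated form of $h_k$.

For two ignored points, monotonicity of $\nabla\phi$ gives
$$0\le(\nabla\phi(h_k)-\nabla\phi(h_{k'}))^\top(h_k-h_{k'})=-(b_k+b_{k'})(1-h_k^\top h_{k'}).$$
Hence $h_k=h_{k'}$. ∎

### B.2 Reduction to one vector per group

Let $B$ be isolated, let $h$ be the mean of its representations, and let $s=1-\|h\|^2$ be their variance. To *contract* $B$ is to replace all its representations by $h+\sqrt s\,\zeta$, where $\zeta$ is a unit vector in a new orthogonal direction.

**Lemma B.3.** *Contracting $B$ increases no loss outside $B$. If $B$ is cohesive and $s>0$, it strictly decreases the average loss in $B$.*

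*Proof.* Jensen's inequality gives $\sum_{j\in B}e^{\beta v^\top v_j}\ge|B|e^{\beta v^\top h}$ for every $v$. Samples outside $B$ have no neighbors in $B$, so this proves the first claim.

For $i\in B$, write
$$\ell_i=\frac\beta2\sum_jP_{ij}\|v_i-v_j\|^2+\log\Big\{\frac1n\sum_je^{\beta(v_i^\top v_j-1)}\Big\}.$$
Put $S_B=\frac1n\sum_{j\notin B}e^{\beta(h^\top v_j-1)}\ge(1-\pi_B)e^{-2\beta}$. Apply cohesiveness to the first term. Apply Jensen's inequality to the second, first over $j\in B$ and then over $i\in B$. The average loss in $B$ is then at least
$$\beta\gamma s+\log(\pi_Be^{-\beta s}+S_B)\ge\log(\pi_B+S_B)+\beta s\Big(\gamma-\frac{\pi_B}{\pi_B+S_B}\Big),$$
where we used convexity in $s$. The loss after contraction is $\log(\pi_B+S_B)$, and the last bracket is positive. ∎

**Lemma B.4.** *Suppose all groups are isolated, those with $\theta_k>0$ are cohesive, and $d\ge K$. The minimizers of $L_\theta$ are exactly the representations $v_i=h_{Y_i}$ for which the Gram matrix of $(h_k)$ solves the reduced program.*

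*Proof.* On such representations, $L_\theta$ is the reduced objective. It remains to show that a minimizer has zero variance in each group.

Contract its groups one at a time. The result spans at most $K$ dimensions, so it is feasible. By Lemma B.3, no step increases $L_\theta$. Hence the result solves the reduced program, and every weighted group had $s=0$.

An unweighted group is ignored. By Lemma B.2, its new vector $h+\sqrt s\,\zeta$ lies in the span of the weighted vectors. These are orthogonal to $\zeta$, so again $s=0$. ∎

For balanced plain CL, the reduced solution is unique and hence permutation invariant. Its common off-diagonal entry must be the smallest feasible one, $-1/(K-1)$. This is the regular simplex.

## C Proofs of Theorems 4.1–4.3

### C.1 A proof of Theorem 4.1

The objective $L_\theta$ is convex in the Gram matrix and linear in $\theta$. Both range over compact convex sets. The minimax theorem gives $\theta^\star$ with $\min L_{\theta^\star}=\max_k\bar\ell_k(V)$. Since $L_{\theta^\star}(V)\le\max_k\bar\ell_k(V)$, the representation $V$ minimizes $L_{\theta^\star}$. Also $\theta^\star$ vanishes on groups whose loss is below the maximum. By Lemma B.2, all groups with $\theta_k^\star=0$ lie at one point $t$. This proves (a).

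For (b), Jensen's inequality over the neighbors of $i$ gives $\ell_i\ge\log(\deg(i)/n)$. So the maximum group loss is at least $\log p$. A cohesive group with $\theta_k^\star>0$ attains this maximum, and by Lemma B.3 it occupies a single point $h$. Therefore
$$\pi_k+\frac1n\sum_{j:Y_j\ne k}e^{-\beta(1-h^\top v_j)}\ge p.$$
Samples at cosine distance above $\tau\log(4/p)$ contribute at most $p/4$ in total. If $\pi_k\le p/2$, the other samples contribute at least $p/4$, and each contributes at most $1/n$. ∎

### C.2 A proof of Theorem 4.2

**The head-only problem.** Let $V^\star$ be any minimizer of $L_{u_H}$. In case (i), treat $T$ as one group and apply Lemma B.4. In case (ii), use (5) with $N=n$ and apply Lemma B.2. In both cases the tail occupies one point $t$.

In both versions of (5), the symmetries of the head act transitively. For a head point $k$, the row $P_{k\cdot}$ is uniform on a set $A_k$ of mass $p$. In case (i), $A_k=\{k\}$.

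The head rows of $G$ are unique by Lemma B.1, so they respect these symmetries. This has three consequences.

- All head losses are equal.
- The product $h_k^\top t$ is constant over the head, and it is negative by Lemma B.2. Thus $\eta:=e^{\beta(h_k^\top t-1)}\le e^{-\beta}$.
- The sum $\sum_{l\in H}\pi_lG_{kl}$ is constant over the head. It equals $\|\sum_{l\in H}\pi_lh_l\|^2/(1-m)$, so it is nonnegative.

**The tail has the smaller loss.** Fix a head point $k$ and put $g=\sum_lP_{kl}G_{kl}\le1$. Then $e^{f_k}=\sum_l\pi_le^{\beta(G_{kl}-g)}$. We bound three parts of this sum.

- The set $A_k$ contributes at least $p$, by Jensen's inequality.
- The tail contributes at least $m\eta$.
- The rest of the head has mass $\rho=1-m-p$, and its sum of $\pi_lG_{kl}$ is at least $-p$. Using $e^y\ge1+y$, it contributes at least $e^{-\beta}(\rho-\beta p)$.

Each tail sample has $e^{\ell}=m+(p+\rho)\eta$. Since $m\le p$ and $\eta\le e^{-\beta}$,
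$$e^{f_k}-e^\ell\ge(p-m)(1-e^{-\beta})-\beta pe^{-\beta}.$$
The right side is nonnegative by (3).

**Conclusion.** For every $V$ we now have
$$R_{\mathcal Q}(V^\star)\le\max_i\ell_i(V^\star)=L_{u_H}(V^\star)\le L_{u_H}(V)\le R_{\mathcal Q}(V).$$
If $V$ minimizes $R_{\mathcal Q}$, equality holds throughout. So $V$ minimizes $L_{u_H}$ and maps the tail to one point.

For the converse, a merged tail has $R_{\mathcal Q}\ge L_{u_T}\ge\log m$. Assigning orthonormal vectors to the groups makes every loss at most $\log(p+e^{-\beta})$, which is smaller. ∎

### C.3 A proof of Theorem 4.3

Let $H$ index the $r$ largest groups and put $s=\tau\log\frac1{p-p'}$. If $s>1$, the first bound is trivial, so assume $s\le1$.

**A competitor.** Place the groups in $H$ and an auxiliary point $t$ at the vertices of a regular simplex in $\mathbb R^r$. Place each other group $l$ at $\sqrt{1-s}\,t+\sqrt s\,\zeta_l$, with new orthonormal directions $\zeta_l$. This uses $K$ dimensions.

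For $l\notin H$ we have $Z_l\le p'+e^{-\beta s}=p$. For $k\in H$ we have $Z_k\le p+\varepsilon$, where $\varepsilon=e^{-\beta(1+(1-s)/r)}$. Hence $\min R_{\mathcal Q}\le\log(p+\varepsilon)$.

**The minimizer.** Contract all groups of a minimizer, obtaining unit vectors $h_k$ with Gram matrix $G$. This preserves every $D(k,l)$. By Lemma B.3 and the assumption on $\mathcal Q$, we have $Z_k\le p+\varepsilon$ for $k\in H$. So for $k\in H$ and $l\ne k$,
$$G_{kl}\le-\frac1r+\eta,\qquad\eta=\frac sr+\tau\log\frac1{\pi_{\min}}.$$
For each $l\notin H$, it follows that $\|h_l+\sum_{k\in H}h_k\|^2\le r(r+1)\eta$. The triangle inequality gives $D(l,l')\le2r(r+1)\eta$. Since $\mathrm{RH}\le D$, the first bound follows.

**Plain CL.** Comparing the reduced solution with the regular simplex, and using $\log(1+y)\le y$, gives
$$\sum_k\pi_k\log(Z_k/\pi_k)\le Ke^{-\beta K/(K-1)}.$$
All terms on the left are nonnegative. For $c>0$, the function $y\mapsto y\log(1+c/y)$ is increasing. So the terms $k$ and $l$ are each at least
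$$\pi_{\min}\log(1+e^{-\beta D(k,l)})\ge\tfrac12\pi_{\min}e^{-\beta D(k,l)}.$$
Thus $D(k,l)\ge\frac K{K-1}-\tau\log(K/\pi_{\min})$, which implies the second bound. ∎

## D Proofs of Proposition 5.1 and Theorem 5.2

By Lemma B.4, it suffices to study the reduced program.

### D.1 A proof of Proposition 5.1

Since $\|\sum_kh_k\|^2\ge0$, all pairs have $\mathrm{RH}\ge1$ exactly when $G$ is the regular simplex. Its kernel is spanned by the all-ones vector. By Lemma B.1, it is therefore optimal exactly when all off-diagonal entries of $M$ are equal. Their common value is positive, and $M$ is then a positive multiple of the all-ones matrix.

At the simplex, $M_{kl}$ is proportional to $\pi_k\pi_l(y_k+y_l)$, where $y_k=\theta_k/(\pi_kZ_k)$. Put $b_k=1/\pi_k$. Suitable weights exist if and only if the system
$$y_k+y_l=b_kb_l\qquad(k\ne l)$$
has a nonnegative solution.

For four distinct indices, the system implies $(b_k-b_{l'})(b_l-b_{k'})=0$. So there are no two disjoint pairs of unequal sizes. As $K\ge4$, all $b_k$ but at most one, say $b_1$, have a common value $b$.

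The unique solution is then $y_k=b^2/2$ for $k\ne1$ and $y_1=b(b_1-b/2)$. It is nonnegative exactly when $\pi_1\le2/b$. At most one weight vanishes, so Lemma B.1 makes the simplex the only solution. ∎

### D.2 A proof of Theorem 5.2

**Eliminating the head.** All weights are positive. The solution is therefore unique and invariant under permutations of the head groups. Let $k,k'$ denote head indices and $l,l'$ tail indices. Put
$$\bar h=\frac1r\sum_kh_k,\qquad M_H=\sum_{k,k'}M_{kk'},\qquad F_l=\sum_kM_{kl}>0.$$
Restrict $M\succeq0$ to vectors constant on the head. This shows that $M_H>0$ and that the Schur complement
$$S_{ll'}=M_{ll'}-F_lF_{l'}/M_H$$
is positive semidefinite.

Lemma B.1 gives $M_H\bar h+\sum_lF_lh_l=0$ and $F_l\bar h+\sum_{l'}M_{ll'}h_{l'}=0$. Hence $\sum_{l'}S_{ll'}h_{l'}=0$, so $S$ is orthogonal to the tail block of $G$. For $c\in[0,1]$, the matrix with unit diagonal and all other entries $c$ is positive semidefinite. Pairing it with $S$ yields
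$$\sum_{l\ne l'}S_{ll'}(c-G_{ll'})\ge0.\tag{6}$$
Taking $c=1$ shows that the tail merges exactly whenever all off-diagonal entries of $S$ are negative.

By compactness, it suffices to treat sequences with $m\to0$ and $w\to w_0\in[0,\infty]$. We prove the limit along each such sequence, and eventual exact merging when $\psi(w_0)<0$. Here $\psi(0)=\psi(\infty)=-\infty$. The total tail weight $\kappa=wm/(wm+1-m)$ satisfies $\kappa/m\to w_0$.

**Extreme weights.** Every $Z$ lies in $[e^{-2\beta},1]$. For $m\le1/2$ and $l\ne l'$, there are thus positive constants independent of $m$ and $w$ such that
$$M_{ll'}\le C\kappa m,\qquad F_l\ge c'\max(\kappa,m),\qquad M_H\le C.$$
If $w_0$ is $0$ or $\infty$, then eventually $S_{ll'}<0$ for all $l\neq l'$. So the tail merges.

**Moderate weights.** Let $0<w_0<\infty$. The objective converges uniformly to the balanced objective of the head alone. So the head block of $G$ converges to the regular simplex. Consequently $\|\bar h\|\to0$ and $G_{kl}=\bar h^\top h_l\to0$. It follows that $Z_l\to e^{-\beta}$ and $Z_k\to ze^{-\beta}$.

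Subtracting two head relations in Lemma B.1 gives $(M_{kk}-M_{kk'})(h_k-h_{k'})=0$. Eventually $h_k\ne h_{k'}$, so all entries of the head block of $M$ are equal. Therefore
$$M_H\to\frac2ze^{-\beta/(r-1)},\qquad\frac{F_l}{\pi_l}\to\frac1z+w_0,\qquad\frac{M_{ll'}}{\pi_l\pi_{l'}}=2w_0e^{\beta G_{ll'}}+o(1)\quad(l\ne l').$$
With $g=1-\psi(w_0)\ge1/(r-1)$, these combine to
$$\frac{S_{ll'}}{2w_0\pi_l\pi_{l'}}=e^{\beta G_{ll'}}-e^{\beta g}+o(1)\qquad(l\ne l').$$
If $g>1$, these entries are eventually negative and the tail merges. If $g\le1$, apply (6) with $c=g$. Every limit point of $G$ then satisfies
$$\sum_{l\ne l'}\nu_l\nu_{l'}(e^{\beta G_{ll'}}-e^{\beta g})(g-G_{ll'})\ge0.$$
Each term is negative unless $G_{ll'}=g$. Hence $D(l,l')\to1-g=\psi(w_0)$. ∎

## E Additional lemma

**Lemma E.1.** *In the SBM, fix group signs $x$ and define $E$ as in Appendix A.1. W.h.p. the following hold simultaneously for all probability vectors $q$ and all vectors with $\|\epsilon_i\|\le2$, in any dimension. Write $\delta=\frac1n\sum_j\|\epsilon_j\|^2$ and $\mathcal N=\sum_{i,j}q_iE_{ij}\|\epsilon_i-\epsilon_j\|^2$.*

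*(a) $|\mathcal N|\le o(1)\sum_iq_i\|\epsilon_i\|^2+C\|q\|_2\sqrt\delta$.*

*(b) If $q$ is constant on groups, then $|\mathcal N|\le o(1)\delta$.*

*In particular, an isolated Erdős–Rényi block with fixed positive edge probability and fixed mass in $(0,1)$ is cohesive w.h.p.*

*Proof.* Let $W_{ij}=e(i,j)-\alpha_{Y_iY_j}$. A symmetric matrix with independent, centered, uniformly bounded entries on and above the diagonal has operator norm $O(\sqrt n)$ w.h.p. (Vershynin, 2018, Corollary 4.4.8). The diagonal of $W$ has norm at most one, so $\|W\|=O(\sqrt n)$.

By Hoeffding's inequality and a union bound, the sum of any row or column of $W$ over any group is $O(\sqrt{n\log n})$ w.h.p. Thus $\deg(i)=(1+o(1))n\lambda_{Y_i}$ uniformly. The sum of any row or column of $E$ over any group is then uniformly $o(1)$.

Next, write
$$x_ix_jE_{ij}=\frac{W_{ij}}{\deg(i)}-\frac{(W\mathbf 1)_i\,\alpha_{Y_iY_j}}{n\lambda_{Y_i}\deg(i)}.$$
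The first matrix has operator norm $O(n^{-1/2})$. The second has squared Frobenius norm $O(n^{-3}\|W\mathbf 1\|^2)=O(1/n)$. Hence $\|E\|=O(n^{-1/2})$.

Expanding the squares in $\mathcal N$ gives
$$|\mathcal N|\le\|E\mathbf 1\|_\infty\sum_iq_i\|\epsilon_i\|^2+\sum_j|(E^\top q)_j|\,\|\epsilon_j\|^2+2\|E\|\Big(\sum_iq_i^2\|\epsilon_i\|^2\Big)^{1/2}\sqrt{n\delta}.$$
By the Cauchy–Schwarz inequality and $\|\epsilon_i\|\le2$, the last two terms total at most $6\|E\|\,\|q\|_2\sqrt{n\delta}$. This proves (a).

If $q$ is constant on groups, then $q_i\le1/(n\pi_{\min})$ and $\|E^\top q\|_\infty=o(1/n)$. All three terms are then $o(1)\delta$, which proves (b).

For the last claim, apply (b) to the block alone, with uniform $q$ and $\epsilon_i=v_i-h$. By homogeneity the bound on $\|\epsilon_i\|$ is no restriction. This gives Definition 2.1 with $\gamma=1-o(1)$. ∎
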